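# A LUSIN THEOREM FOR THE NORMAL BUNDLES OF PROX-REGULAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit normal bundle of a compact prox-regular set in $\mathbb R^n$ is a Lipschitz manifold, and in general nothing better. We show that, outside a set of arbitrarily small Hausdorff measure, it coincides with the unit normal bundle of a second compact prox-regular set, and that this second bundle can be taken to be a $\mathcal C^1$ manifold. The new set is uniformly close to the old one, and its reach can be kept above any number smaller than the original reach. Its indicator is strictly twice epi-differentiable at every nonzero normal. The corresponding statement within the class of convex sets is false, already for polygons. A local counterpart is proved for the subgradient graphs of prox-regular functions.

**Keywords.** Prox-regularity, positive reach, normal bundles, Lusin approximation, projection mappings, strict twice epi-differentiability, curvature measures.

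## 1. Introduction

A closed set $C\subset\mathbb R^n$ enters variational analysis largely through its distance function and projection mapping,
$$d_C(x)=\min_{p\in C}|x-p|,\qquad P_C(x)=\operatorname*{argmin}_{p\in C}|x-p|, \tag{1.1}$$
and through its *unit normal bundle*
$$\operatorname{nor}C=\{(p,\nu)\mid p\in C,\ \nu\in N_C(p),\ |\nu|=1\}, \tag{1.2}$$
where $N_C(p)$ is the cone of limiting proximal normals. The *reach* of $C$ is the largest $R\in[0,\infty]$ such that $P_C$ is single-valued on $\{d_C<R\}$; see Federer [10].

Poliquin and Rockafellar [14] identified a local condition under which such objects behave much as they do in convex analysis. A function $f$, finite and locally l.s.c. at $\bar x$, is *prox-regular* at $\bar x$ for $\bar v\in\partial f(\bar x)$, with constant $r>0$, if for some $\varepsilon_0>0$ one has
$$f(x')>f(x)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2\quad\text{when } v\in T(x),\ |x'-\bar x|<\varepsilon_0,\ x'\ne x. \tag{1.3}$$
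Here $T$ is the *$f$-attentive localization* of $\partial f$. Its graph consists of the pairs $(x,v)\in\operatorname{gph}\partial f$ for which $|x-\bar x|$, $|v-\bar v|$ and $|f(x)-f(\bar x)|$ are less than $\varepsilon_0$. A set is prox-regular when its indicator is prox-regular at every point for every normal. For compact sets this is equivalent to positive reach [15]; see also [8].

It is shown in [14] that the graph of $T$ is locally a Lipschitz manifold, and that second-order properties of $f$ correspond to first-order properties of this manifold. By Rademacher's theorem, twice epi-differentiability then holds almost everywhere on the graph. The *strict* form of twice epi-differentiability is the one behind continuously differentiable proximal mappings and solution mappings; see Hang and Sarabi [12]. It can fail everywhere. An example is a function on $\mathbb R$ whose second derivative is the characteristic function of a set meeting every interval in positive but not full measure. Our purpose is to show that, in the sense of Lusin, the Lipschitz theory and the smooth theory are nevertheless arbitrarily close.

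**Definition 1.1.** A compact set $C\subset\mathbb R^n$ is *normally smooth* if it has positive reach and $\operatorname{nor}C$ is an $(n-1)$-dimensional $\mathcal C^1$ submanifold of $\mathbb R^n\times\mathbb R^n$.

The main result is Theorem 5.3. *If $C$ is nonempty and compact, $0<R<\operatorname{reach}C$ and $\varepsilon>0$, there is a normally smooth set $\tilde C$ with $C\subset\tilde C\subset C+\varepsilon B$ and $\operatorname{reach}\tilde C\ge R$ such that*
$$\mathcal H^{n-1}(\operatorname{nor}C\,\triangle\,\operatorname{nor}\tilde C)<\varepsilon. \tag{1.4}$$
Here $B$ is the closed unit ball, $\mathcal H^k$ is Hausdorff measure, and $\triangle$ is symmetric difference. The set $C$ may have empty interior, and no stratification is assumed.

Second-order Lusin theorems go back to Whitney [18], who showed that a $\mathcal C^{1,1}$ function agrees with a $\mathcal C^2$ function off a small set. Alberti [1] and Menne and Santilli [13] covered singular strata, up to null sets, by countably many $\mathcal C^2$ manifolds. Closest to the present work are the theorems that preserve convexity. Azagra and Hajłasz [4] obtained convex $\mathcal C^{1,1}$ approximants. Convex $\mathcal C^2$ approximants were obtained by Azagra, Drake and Hajłasz [2], [3] for strongly convex functions and bodies, and by Goldstein and Hajłasz [11] in one variable.

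In those convexity-preserving theorems the exceptional set is measured by volume or by boundary area, so corners and edges may be discarded altogether. In (1.4) they carry positive measure, and most of their normals must be retained. This makes convex sets too rigid for such a theorem (Example 2.2). Even when $C$ is convex, one has to pass to the prox-regular class.

The obstacle can be seen on a parallel surface $\{d_C=\rho\}$. Its principal curvatures are at most $1/\rho$, and this bound is attained above corners and edges. Whitney's theorem gives a $\mathcal C^2$ surface agreeing with it off a small set, but does not respect the bound. When that surface is moved back a distance $\rho$ along its normals, it may develop cusps and cease to bound a set. We must therefore preserve exactly a nonlinear inequality that can be an equality on a set of positive measure.

Section 2 contains examples and two preliminary lemmas. Sections 3 and 4 develop a regularization of convex functions that changes them only on a small set and needs no strong convexity. It uses the cap covering ideas of Ewald, Larman and Rogers [9] and of Bárány and Larman [6], together with Caffarelli's centered sections [7].

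For sets, preserving convexity is not enough, because a regularized distance function is no longer a distance function. Section 5 shows how to preserve an eikonal inequality at the same time, and proves the main theorem. Section 6 gives consequences for projections, curvature measures and rolling balls, and proves the local theorem for functions.

## 2. Examples and Basic Geometry

We use the following facts from [10, Theorem 4.8]. If $\operatorname{reach}C\ge R>0$, $(p,\nu)\in\operatorname{nor}C$, $p'\in C$ and $0\le\sigma<R$, then
$$\langle\nu,p'-p\rangle\le\frac{|p'-p|^2}{2R},\qquad P_C(p+\sigma\nu)=p. \tag{2.1}$$
Every $x$ with $0<d_C(x)<R$ has the form $p+\sigma\nu$ with $\sigma=d_C(x)$, and $P_C$ is locally Lipschitz on $\{d_C<R\}$.

**Example 2.1.** *A $\mathcal C^1$ normal bundle is compatible with a corner, as in the epigraph of $f(x)=|x|+|x|^{3/2}$.*

**Detail.** The relation $v\in\partial f(x)$ means $x=\frac49\operatorname{sgn}(v)(|v|-1)_+^2$. Both $x$ and $f(x)$ are $\mathcal C^1$ functions of $v$, and the unit normal $(v,-1)/\sqrt{1+v^2}$ has nonvanishing derivative. □

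**Example 2.2.** *Let $C\subset\mathbb R^2$ be a convex polygon. If $D$ is compact and convex and $\mathcal H^1(\operatorname{nor}C\setminus\operatorname{nor}D)$ is small enough, then $D=C$. In particular, $D$ is not normally smooth.*

**Detail.** The bundle $\operatorname{nor}C$ consists of one segment for each edge and one circular arc for each vertex, and these meet at right angles. If $\operatorname{nor}D$ meets every arc, then $D$ contains all the vertices. If it meets every segment, then $D$ lies in all the half-planes defining $C$. □

Let $\Omega$ be a compact domain, not necessarily connected, with $\mathcal C^1$ boundary $S$ and outward unit normal $\nu$. We say that *a ball of radius $\rho$ rolls freely in $\Omega$* if $y-\rho\nu(y)+\rho B\subset\Omega$ for every $y\in S$.

**Lemma 2.3.** *In this situation, let $D=\{x\mid x+\rho B\subset\Omega\}$. Then $\Omega=D+\rho B$, and every point of $\Omega$ has a unique nearest point in $D$. Thus $\operatorname{reach}D\ge\rho$. Moreover,*
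$$\operatorname{nor}D=\{(y-\rho\nu(y),\nu(y))\mid y\in S\}. \tag{2.2}$$
*If $S$ is of class $\mathcal C^2$, then $D$ is normally smooth.*

**Proof.** Let $x\in\Omega\setminus D$, and let $y$ be a point of $S$ nearest to $x$. Then $x=y-\sigma\nu(y)$ with $0\le\sigma<\rho$. The point $p=y-\rho\nu(y)$ belongs to $D$ and is at distance $\rho-\sigma$ from $x$.

Any $p'\in D$ has $|p'-y|\ge\rho$, hence $|p'-x|\ge\rho-\sigma$. In the case of equality, the ball $p'+\rho B\subset\Omega$ touches $S$ at $y$, so $p'=p$. This proves the first assertions and the inclusion $\supset$ in (2.2). For the reverse inclusion, take $(p,\nu')\in\operatorname{nor}D$ and apply what was just shown to $x=p+\frac\rho2\nu'$, using (2.1).

When $S$ is $\mathcal C^2$, the parameterization in (2.2) is $\mathcal C^1$. It has the linear left inverse $(p,\nu)\mapsto p+\rho\nu$, so it is an embedding. □

The next lemma supplies the convex functions to be regularized. The envelope construction in its proof is that of [5].

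**Lemma 2.4.** *Let $u_0=\sup_{p\in D}\ell_p$ be finite on $\mathbb R^n$, where $D$ is bounded and $\ell_p$ is affine with gradient $p$. Let $X$ be nonempty and compact, and let $L\ge1$. Suppose that for each $x\in X$ there is $P(x)\in D$ with*
$$\ell_{P(x)}(x)\ge\ell_p(x)+\frac1{2L}|p-P(x)|^2\quad\text{for all }p\in D. \tag{2.3}$$
*Then there is a function $u\ge u_0$, with $u=u_0$ and $\nabla u=P$ on $X$, such that*
$$u\text{ is convex},\qquad\nabla u\text{ is }L\text{-Lipschitz on }\mathbb R^n,\qquad u(x)/|x|\to\infty\text{ as }|x|\to\infty. \tag{2.4}$$

**Proof.** For $x\in X$ and any $y$, condition (2.3) and Young's inequality give
$$u_0(y)\le u_0(x)+\langle P(x),y-x\rangle+\tfrac L2|y-x|^2.$$
Let $w(y)$ be the infimum of the right side over $x\in X$, and let $u$ be the greatest convex minorant of $w$. Then $u_0\le u\le w$, which gives the assertions on $X$. The growth condition holds because $w\ge\frac L4|\cdot|^2-\text{const}$.

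The function $w-\frac L2|\cdot|^2$ is concave. Hence, for each $h$, the function $y\mapsto\frac12[u(y+h)+u(y-h)-L|h|^2]$ is a convex minorant of $w$, and so is at most $u$. Thus both $u$ and $\frac L2|\cdot|^2-u$ are convex, and $\nabla u$ is $L$-Lipschitz. □

## 3. Sections of Convex Functions

In this section and the next, $u$ is any function satisfying (2.4). Put
$$\Delta_hu(x)=u(x+h)+u(x-h)-2u(x),\qquad Z(x,t)=\{h\mid\Delta_hu(x)\le t\}\quad(t>0).$$
The function $h\mapsto\Delta_hu(x)$ is convex and even, and lies between $0$ and $L|h|^2$. So $Z(x,t)$ is compact, convex and symmetric, and
$$\sqrt{t/L}\,B\subset Z(x,t)\subset Z(x,ct)\subset cZ(x,t)\quad\text{for }c\ge1.$$
Also, the convex function $\psi_x(h)=u(x+h)-u(x)-\langle\nabla u(x),h\rangle$ satisfies
$$0\le\psi_x\le t\quad\text{on }Z(x,t). \tag{3.1}$$

The first lemma says that $u$ can be raised by $t$ at $x$, and kept convex, by a change confined to a fixed multiple of $Z(x,t)$.

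**Lemma 3.1.** *For every $x$ and $t>0$ there is an affine function $\ell$ with*
$$\ell(x)-u(x)=t,\qquad\ell-u\le(n+1)t,\qquad|\nabla\ell-\nabla u(x)|^2\le2nLt,$$
*such that $\{\ell+Kt>u\}\subset x+2n(K+1)Z(x,t)$ for every $K\ge0$.*

**Proof.** Among affine functions with $\ell(x)=u(x)+t$, minimize $\int(\ell-u)_+$. This is a finite convex function of $\nabla\ell$ that tends to infinity with $|\nabla\ell|$, so a minimizer exists. The set $\{\ell=u\}$ is null, being the boundary of the convex body $G=\{\ell\ge u\}$. Differentiation therefore gives $\int_G(y-x)\,dy=0$, so $x$ is the centroid of $G$.

Let $y\in G$ and $h=(y-x)/n$. By Minkowski's theorem on centroids [17], $x-h\in G$. Also $x+h\in G$. Hence $\Delta_hu(x)\le2t$, and $G\subset x+2nZ(x,t)$. Since $(n+1)x=y+n(x-h)$, the concavity of $\ell-u$ gives $(\ell-u)(y)\le(n+1)t$.

With $w=\nabla\ell-\nabla u(x)$ we then have $(n+1)t\ge(\ell-u)(x+w/L)\ge t+|w|^2/2L$. Finally, if $(\ell-u)(y)>-Kt$, concavity puts $x+(y-x)/(K+1)$ in $G$. □

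**Lemma 3.2.** *Suppose $t'\le2t$ and $x+\frac12Z(x,t)$ meets $y+\frac12Z(y,t')$. Then $y+\Gamma Z(y,t')\subset x+25\Gamma Z(x,t)$ for all $\Gamma\ge1$.*

**Proof.** Let $z$ be a common point. If $h\in Z(y,t')$, then $z-y\pm h/2\in Z(y,t')$, so $\Delta_{h/2}u(z)\le2t'$ by (3.1). Thus $Z(y,t')\subset4Z(z,t')\subset8Z(z,t)$.

Next let $h\in Z(z,t)$. The point $x\pm h/2$ is the midpoint of $z\pm h$ and $2x-z$, so
$$\Delta_{h/2}u(x)\le\tfrac12\Delta_hu(z)+\Delta_{z-x}u(x)\le t.$$
Therefore $Z(y,t')\subset16Z(x,t)$, and $y-x=(y-z)+(z-x)\in9Z(x,t)$. □

Fix an even $\mathcal C^\infty$ probability density $\varphi$ supported in $B$. For a continuous function $w$ write $w_r(x)=\int w(x+rz)\varphi(z)\,dz$, and put
$$H_r=\nabla^2u_r,\qquad J_r=\partial_r\nabla u_r.$$
Matrices are given the operator norm. From (2.4) and the evenness of $\varphi$ we get
$$0\le\partial_ru_r\le Lr,\qquad0\le\partial_r^2u_r\le L,\qquad0\le H_r\le LI,\qquad|J_r|\le L. \tag{3.2}$$
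Differentiating the kernel instead shows that, for a constant $\kappa_0$ and every continuous $w$,
$$|\nabla^2w_r(x)|+|\partial_r\nabla w_r(x)|\le\kappa_0r^{-2}\max_{x+rB}|w|. \tag{3.3}$$
For a polynomial $w$ of degree at most two, $\nabla^2w_r=\nabla^2w$ and $\partial_r\nabla w_r=0$. Applying (3.3) to the Taylor remainder of $u$, we find that
$$H_r(x)\to\nabla^2u(x)\quad\text{and}\quad J_r(x)\to0\quad\text{as }r\searrow0,\text{ for almost every }x. \tag{3.4}$$

The points where this convergence is slow form a small set. We need the stronger fact that the sections around them, however long and thin, still have a small union.

**Proposition 3.3.** *Let $Q$ be compact, $\gamma>0$, $M\ge16L$ and $\Gamma\ge1$. For $\bar r>0$, let $E(\bar r)$ be the union of the sets $x+\Gamma Z(x,Mr^2)$ over all $x\in Q$ and $r\in(0,\bar r]$ such that*
$$|H_r(x)-H_{\bar r}(x)|+|J_r(x)|>\gamma. \tag{3.5}$$
*Then the outer measure of $E(\bar r)$ tends to $0$ as $\bar r\searrow0$.*

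**Proof.** Let $t=Mr^2$, $Z=Z(x,t)$, $0<\alpha\le\frac14$ and $w\in\alpha Z$. If $|h|\le r$, then $h\in\frac14Z$, so both $h+w/2\alpha$ and $h+w-w/2\alpha$ lie in $Z$. We have
$$h+w=(1-2\alpha)h+2\alpha\Big(h+\frac w{2\alpha}\Big),\qquad h=(1-2\alpha)(h+w)+2\alpha\Big(h+w-\frac w{2\alpha}\Big).$$
Convexity and (3.1) give $|\psi_x(h+w)-\psi_x(h)|\le2\alpha t$. By (3.3),
$$|H_r(x+w)-H_r(x)|+|J_r(x+w)-J_r(x)|\le2\kappa_0\alpha M.$$
The same estimate holds with $\bar r$ in place of $r$, because $Z\subset Z(x,M\bar r^2)$.

Take $\alpha=\min\{\frac14,\gamma/(8\kappa_0M)\}$ and assume $M\bar r^2\le1$. Let $Q'$ be a ball containing $x+Z(x,1)$ for all $x\in Q$. Let $Y(\bar r)$ be the set of points of $Q'$ at which (3.5) holds, with $\gamma/2$ in place of $\gamma$, for some $r\le\bar r$. We have shown that (3.5) implies
$$x+\alpha Z(x,Mr^2)\subset Y(\bar r).$$
By (3.4) and dominated convergence, $\operatorname{vol}Y(\bar r)\to0$.

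Sort the pairs $(x,r)$ satisfying (3.5) into dyadic classes according to the size of $t=Mr^2$. Going through the classes in decreasing order, select from each a maximal family whose sets $x+\frac12Z(x,t)$ are disjoint from each other and from those already selected. This produces countably many disjoint sets $x_i+\frac12Z_i$. By Lemma 3.2, the sets $x_i+25\Gamma Z_i$ cover $E(\bar r)$. Their total volume is
$$(25\Gamma/\alpha)^n\sum_i\operatorname{vol}(x_i+\alpha Z_i)\le(25\Gamma/\alpha)^n\operatorname{vol}Y(\bar r).$$
Since $\alpha$ does not depend on $\bar r$, this tends to $0$. □

## 4. Regularization with a Variable Radius

Mollifying with a radius that depends on the point normally destroys convexity. Convexity survives if the radius is selected by a maximization. Put $\Lambda=16L^2$.

**Lemma 4.1.** *There is $\theta_0\in(0,1/(4\Lambda)]$, depending only on $n$ and $L$, with the following property. Let $\delta:\mathbb R^n\to[0,\infty)$ satisfy:*

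(a) *For each $b>0$, $\min\{\delta,b\}$ is Lipschitz with constant $\omega(b)$, where $\omega$ is nondecreasing, $\omega\le\theta_0$ and $\omega(0+)=0$.*

(b) *For each $r>0$, the function $u+2\Lambda r\max\{\delta,r/2\}$ is convex.*

*Define*
$$F(x,r)=u_r(x)+\Lambda\big(2r\delta_r(x)-r^2\big).$$
*When $\delta(x)>0$, the function $F(x,\cdot)$ has a unique maximizer $r(x)$ on $(0,2\delta(x)]$, and $|r(x)-\delta(x)|\le r(x)/16$. Set $g(x)=F(x,r(x))$ at such points, and $g=u$ elsewhere. Then $g$ is convex, $\nabla g$ is $3L$-Lipschitz, and*
$$0\le g-u\le3\Lambda\delta^2,\qquad|\nabla g-\nabla u|^2\le6L(g-u). \tag{4.1}$$
*On $\{\delta>0\}$ the function $g$ is $\mathcal C^\infty$, with $\nabla g(x)=\nabla_xF(x,r(x))$ and*
$$|\nabla^2g(x)-H_{r(x)}(x)|\le|J_{r(x)}(x)|+2\omega(2\delta(x))/\theta_0. \tag{4.2}$$

**Proof.** Note that $\delta$ is $\theta_0$-Lipschitz and $\theta_0\le1/64$. Suppose $\delta(x)>0$ and $0<r\le2\delta(x)$. On $x+rB$ we have $\delta\le2\delta(x)$, so $\delta$ has Lipschitz constant $\theta=\omega(2\delta(x))$ there.

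The function $m(x,r)=r\delta_r(x)$ then satisfies $|\partial_rm-\delta(x)|\le2\theta r$. Its second derivatives in $(x,r)$ are bounded by $\kappa_1\theta$, where $\kappa_1\ge2$ depends only on $\varphi$. To see this, subtract the constant $\delta(x)$ from $\delta$ and differentiate the kernel. Choose $\theta_0=1/(2\Lambda\kappa_1)$.

Let subscripts on $F$ denote partial derivatives. From (3.2) we obtain
$$|F_r-2\Lambda(\delta(x)-r)|\le\Lambda r/8,\qquad F_{rr}\le-\Lambda,$$
$$|F_{xx}-H_r|\le\theta/\theta_0,\qquad|F_{xr}-J_r|\le\theta/\theta_0.$$
The first line gives the assertions about $r(x)$, with $F_r=0$ there. It also gives $0\le F_r\le2\Lambda\delta(x)$ on $(0,r(x)]$. Since $F(x,0+)=u(x)$, the first part of (4.1) follows.

By the implicit function theorem, $r(\cdot)$ and $g$ are $\mathcal C^\infty$ on $\{\delta>0\}$, and
$$\nabla g=F_x,\qquad\nabla^2g=F_{xx}+\frac{F_{xr}F_{xr}^{\top}}{|F_{rr}|}.$$
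For $r=r(x)$ we have
$$\delta\ge\tfrac{15}{16}r-\tfrac1{32}r>\tfrac9{10}r\quad\text{on }x+2rB. \tag{4.3}$$
So near $x$, the function $F(\cdot,r)$ is, up to a constant, a mollification of the convex function in (b). Hence $F_{xx}\ge0$. Since $|F_{xr}|\le2L$, we get (4.2) and $0\le\nabla^2g\le3LI$ on $\{\delta>0\}$.

If $\delta(x)=0$, then (a) gives $\delta(y)=o(|y-x|)$, so $g(y)-u(y)=o(|y-x|^2)$. Thus $g$ is continuous, and at every point $x$, for every $h$, all cluster values of $\sigma^{-2}\Delta_{\sigma h}g(x)$ as $\sigma\searrow0$ lie in $[0,3L|h|^2]$. A continuous function of one variable whose upper second symmetric derivative is everywhere nonnegative is convex [19, Chapter I, §10]. Therefore both $g$ and $\frac{3L}2|\cdot|^2-g$ are convex.

The second part of (4.1) holds because $g-u$ is nonnegative with Hessian at most $3LI$. □

We build $\delta$ from elementary pieces. The freedom in their choice will be needed in Section 5.

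**Definition 4.2.** A *bump at $(x,t)$ with constant $\Gamma\ge1$* is a function $s$ on $\mathbb R^n$ such that $u+s$ is convex and
$$0\le s\le\Gamma t,\qquad s(x)\ge t,\qquad\{s>0\}\subset x+\Gamma Z(x,t).$$

For instance, with $\ell$ from Lemma 3.1, $(\ell-u)_+$ is a bump with constant $2n$.

For any bump, $s+\frac L2|\cdot|^2$ is convex. At a point $y$ of differentiability, then, $\Gamma t\ge s(y+\nabla s(y)/L)\ge|\nabla s(y)|^2/2L$. Hence $s$ is Lipschitz with constant $\sqrt{2L\Gamma t}$.

**Theorem 4.3.** *Let $Q$ be compact. Suppose that a bump $s_{x,t}$, with a fixed constant $\Gamma$, is given for each $x\in Q$ and $t>0$. For every $\eta>0$ there is a function $\delta$ such that:*

(a) *$\delta$ is the supremum of $0$ and of a family of positive multiples of the functions $s_{x,t}^2$.*

(b) *$\delta$ satisfies the hypotheses of Lemma 4.1, $\delta\le\eta$, and $\operatorname{vol}\{\delta>0\}\le\eta$.*

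(c) *The resulting function $g$ satisfies $g-u\le\eta$ and is $\mathcal C^2$ on $\operatorname{int}Q$.*

**Proof.** Put $M_k=kM$ for $k\ge1$, with $M$ so large that
$$M\ge32\Lambda\Gamma^3,\qquad4\Gamma\sqrt{2L\Gamma/M}\le\theta_0.$$
Choose $r_k\searrow0$ so that the set $E(r_k)$ of Proposition 3.3, formed with $\gamma=2^{-k}$ and $M_k$, has outer measure less than $2^{-k}\eta$. We may take $r_1$ as small as we wish.

Call $(x,r)$ *$k$-bad* if $x\in Q$, $r_{k+1}\le r\le r_k$, and
$$|H_r(x)-H_{r_k}(x)|+|J_r(x)|>2^{-k}.$$
To such a pair attach the function
$$\beta=2r\,(s_{x,t}/t)^2,\qquad t=M_kr^2.$$
Let $\delta$ be the supremum of $0$ and all these functions. Then $\{\delta>0\}$ is open and has volume at most $\eta$. Also $\beta\le2\Gamma^2r$, so $\delta\le\eta$ and $3\Lambda\delta^2\le\eta$ when $r_1$ is small.

*Claim 1. Hypothesis (a) of Lemma 4.1 holds.* Almost everywhere, $|\nabla\beta|\le4\sqrt{2L\Gamma/M_k}\,(s_{x,t}/t)$. Therefore $\min\{\beta,b\}$ has Lipschitz constant at most
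$$\omega(b)=\sup_k\,4\sqrt{2L\Gamma/M_k}\,\min\Big\{\Gamma,\sqrt{b/(2r_{k+1})}\Big\}.$$
This bound passes to the supremum $\min\{\delta,b\}$. We have $\omega\le\theta_0$, and $\omega(0+)=0$ because $M_k\to\infty$.

*Claim 2. Hypothesis (b) of Lemma 4.1 holds.* Fix $r'>0$. The function $u+2\Lambda r'\max\{\delta,r'/2\}$ is the supremum of $u+\Lambda r'^2$ and of those functions $u+2\Lambda r'\beta$ for which $\sup\beta>r'/2$. For these, $r'<4\Gamma^2r$.

Write $2\Lambda r'\beta=cs^2$, with $s=s_{x,t}$ and $c=4\Lambda r'r/t^2$. Then $2cs\le32\Lambda\Gamma^3/M_k\le1$. Consequently
$$u+cs^2=\max_{0\le\tau\le1}\Big[(1-\tau)u+\tau(u+s)-\frac{\tau^2}{4c}\Big],$$
which is convex.

*Claim 3. The function $g$ is $\mathcal C^2$ on $\operatorname{int}Q$.* If $(x,r)$ is bad, then $\delta(x)\ge2r$. Suppose $x\in Q$ and $\delta(x)/2<r\le r_k$, and choose $j\ge k$ with $r_{j+1}\le r\le r_j$. Then $(x,r)$ is not $j$-bad, and $(x,r_{i+1})$ is not $i$-bad for $k\le i<j$. Adding the corresponding inequalities gives
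$$|H_r(x)-H_{r_k}(x)|+|J_r(x)|\le2^{1-k}. \tag{4.4}$$
In particular, $G(x)=\lim_{r\searrow0}H_r(x)$ exists at every $x\in Q$ with $\delta(x)=0$. At the other points of $Q$ put $G=\nabla^2g$.

For $x\in Q$ with $\delta(x)\le r_k/2$, (4.2) and (4.4) give
$$|G(x)-H_{r_k}(x)|\le2^{1-k}+2\omega(2\delta(x))/\theta_0,$$
where $\omega(0)=0$. Each $H_{r_k}$ is continuous, so $G$ is continuous at the zeros of $\delta$, and hence on all of $Q$.

The Lipschitz mapping $\nabla g-\nabla u$ vanishes on $\{\delta=0\}$, so its derivative vanishes almost everywhere on that set. By (3.4), $\nabla^2g=G$ almost everywhere on $Q$. Thus the distributional Hessian of $g$ is continuous on $\operatorname{int}Q$. □

## 5. Approximation of Prox-Regular Sets

Let $C$ be nonempty and compact, with $0<R<\operatorname{reach}C$. A dilation of $\mathbb R^n$ distorts the measure of normal bundles by a bounded factor. We may therefore normalize so that
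$$R\le1-a,\qquad1+3a<R_1\le\operatorname{reach}C,\qquad0<a\le\tfrac18, \tag{5.1}$$
with $R_1$ finite. Write $d=d_C$ and $P=P_C$, and put
$$X=\{d\le1+3a\},\qquad Q=\{|d-1|\le2a\},\qquad\ell_p(x)=\langle p,x\rangle-\tfrac12|p|^2\quad(p\in\mathbb R^n).$$
Then $\max_{p\in C}\ell_p=\frac12(|\cdot|^2-d^2)$. For $x\in X$ and $p\in C$, (2.1) gives
$$\ell_{P(x)}(x)-\ell_p(x)=\tfrac12|p-P(x)|^2-\langle x-P(x),p-P(x)\rangle\ge\frac{|p-P(x)|^2}{2L}, \tag{5.2}$$
where $1/L=1-(1+3a)/R_1$.

Lemma 2.4 provides a function $u$ satisfying (2.4), with $u\ge\ell_p$ for all $p\in C$, and
$$u=\tfrac12(|\cdot|^2-d^2),\qquad\nabla u=P\qquad\text{on }X.$$
In particular, $u$ is affine on each segment $[P(y),y]$ with $y\in X$.

The bumps $(\ell-u)_+$ are not suitable here, because near the edge of their support they can grow rapidly, relative to their size, along these segments. We need bumps whose relative growth in the normal direction is small everywhere.

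**Lemma 5.1.** *There is a constant $\Gamma$ such that, for every $x\in Q$ and $t>0$, there is a bump $s$ at $(x,t)$ with constant $\Gamma$ and the following property. For every $(z,\nu)\in\operatorname{nor}C$, the function $\sigma\mapsto\sigma^{-1/8}s(z+\sigma\nu)$ is nonincreasing on $(0,1+3a]$.*

**Proof.** Put $\gamma=1/40$ and $\theta=\gamma^2/(256L^2)$. Choose $K$ with
$$\gamma K\ge\max\{n+1,\ 2n/a,\ 8nL\},\qquad\theta K\ge4.$$
Let $h=Kt$ and $p_0=P(x)$. Take $\ell$ from Lemma 3.1 and write $\ell=\ell_{p'}+h_0$, where $p'=\nabla\ell$. Then
$$(\ell-u)(z)=h_0-\tfrac12|z-p'|^2\quad\text{for }z\in C.$$

Along the normal ray from $p_0$ through $x$, the function $\ell-u$ is affine up to distance $1+3a$. It equals $t$ at $x$ and never exceeds $(n+1)t$, so its slope is at most $nt/a$. Hence $h_0\ge(\ell-u)(p_0)\ge-2nt/a$. With $m=\ell+h$, we now have
$$m-u\le(1+\gamma)h,\qquad h_0\ge-\gamma h,\qquad|p_0-p'|^2\le\gamma h/4. \tag{5.3}$$

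For $p\in C$ define
$$\tau(p)=\theta\Big(1-\frac{|p-p'|}{\sqrt{\gamma h}}\Big)_+^2,\qquad m_p=(1-\tau(p))\,\ell_p+\tau(p)\,m,$$
and let
$$s=\Big(\max_{p\in C}m_p-u\Big)_+.$$
Then $u+s$ is convex. Since $\ell_p\le u$, we have $0\le s\le\theta(m-u)_+$. Also $s(x)\ge\tau(p_0)h\ge\theta h/4\ge t$. By (5.3) and Lemma 3.1, $s$ is a bump with constant $\Gamma=2n(K+1)$.

*Claim. Let $y\in X$ and $z=P(y)$. If $s(y)=m_p(y)-u(y)>0$, then $(m_p-u)(z)\ge\frac78s(y)$.*

Put $\tau=\tau(p)$ and $b=(m-u)(y)$, so that $0<b\le(1+\gamma)h$. Comparing $p$ with the competitor $z$ gives
$$\tau(z)\,b\le s(y)=\tau b-(1-\tau)\big(u(y)-\ell_p(y)\big).$$
The function $\sqrt{\tau(\cdot)}$ has Lipschitz constant $\sqrt{\theta/(\gamma h)}$. Using (5.2) and $\tau\le\frac12$, we obtain
$$\frac{|p-z|^2}{4L}\le(\tau-\tau(z))\,b\le2\sqrt{\frac{\theta\tau}{\gamma h}}\;|p-z|\cdot2h.$$
Thus $|p-z|^2\le256L^2\theta\tau h/\gamma=\gamma\tau h$. Since $\tau>0$, we have $|p-p'|^2\le\gamma h$, and therefore $|z-p'|^2\le4\gamma h$. It follows that
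$$(m_p-u)(z)=-\tfrac12(1-\tau)|p-z|^2+\tau\big(h+h_0-\tfrac12|z-p'|^2\big)\ge(1-4\gamma)\tau h.$$
On the other hand, $s(y)\le(1+\gamma)\tau h$. Since $(1-4\gamma)/(1+\gamma)=36/41>7/8$, the claim holds.

Now let $k(\sigma)=s(z+\sigma\nu)$, and let $\sigma\in(0,1+3a)$ be a point of differentiability of this Lipschitz function. If $k(\sigma)=0$, then $k'(\sigma)=0$. Otherwise take $p$ as in the claim for $y=z+\sigma\nu$. Along the ray, $m_p-u$ is affine, lies below $s$, and touches it at $y$. Hence
$$\sigma k'(\sigma)=(m_p-u)(y)-(m_p-u)(z)\le\tfrac18k(\sigma).$$
This proves the monotonicity. □

**Lemma 5.2.** *Let $\delta$ and $g$ be given by Theorem 4.3, with the bumps of Lemma 5.1 and $\eta\le a/2$. Then $e=\frac12|\cdot|^2-g$ satisfies*
$$|\nabla e|^2\ge2e\quad\text{on }Q. \tag{5.4}$$

**Proof.** For a function $w$ differentiable at $y$, put
$$\mathcal Dw(y)=\langle\nabla w(y),y\rangle-w(y)-\tfrac12|\nabla w(y)|^2.$$
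Then $\mathcal Dg=e-\frac12|\nabla e|^2$, and $\mathcal Du=0$ on $X$. By (4.1), there is nothing to prove where $\delta=0$.

Let $x\in Q$ with $\delta(x)>0$, and let $r=r(x)$. Then $r<a$, so $x+rB\subset\{0<d<1+3a\}$. By Lemma 5.1 and Theorem 4.3(a), $\sigma^{-1/4}\delta(z+\sigma\nu)$ is nonincreasing along normal rays in $X$. Thus
$$\langle\nabla\delta(y),y-\nabla u(y)\rangle\le\tfrac14\delta(y)\quad\text{for almost every }y\in x+rB.$$
Keep $r$ fixed and put $w=u+\Lambda(2r\delta-r^2)$. Expanding $\mathcal Dw$, dropping the nonpositive term $-2\Lambda^2r^2|\nabla\delta|^2$, and using (4.3), we get almost everywhere on $x+rB$
$$\mathcal Dw(y)\le\Lambda\big(2r\langle\nabla\delta(y),y-\nabla u(y)\rangle-2r\delta(y)+r^2\big)\le\Lambda\big(r^2-\tfrac32r\delta(y)\big)\le-5L^2r^2.$$
On the same ball, $|\nabla w-\nabla u(x)|\le Lr+2\Lambda\theta_0r\le2Lr$.

By Lemma 4.1, $g$ and $w_r=F(\cdot,r)$ have the same value and gradient at $x$. Therefore
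$$\mathcal Dg(x)=\int\Big[\mathcal Dw(x+rz)-r\langle\nabla w(x+rz),z\rangle+\tfrac12|\nabla w(x+rz)-\nabla w_r(x)|^2\Big]\varphi(z)\,dz.$$
Since $\int z\varphi(z)\,dz=0$, the second term contributes at most $2Lr^2$. The third is half a variance and contributes at most $2L^2r^2$. Hence $\mathcal Dg(x)\le-L^2r^2<0$. □

**Theorem 5.3.** *Let $C\subset\mathbb R^n$ be nonempty and compact, let $0<R<\operatorname{reach}C$, and let $\varepsilon>0$. There is a normally smooth set $\tilde C$ such that:*

(a) *$\operatorname{reach}\tilde C\ge R$.*

(b) *$C\subset\tilde C\subset C+\varepsilon B$, and the first inclusion is a homotopy equivalence.*

(c) *$\mathcal H^{n-1}(\operatorname{nor}C\,\triangle\,\operatorname{nor}\tilde C)<\varepsilon$.*

**Proof.** Normalize as in (5.1), and take $g$ and $e$ as in Lemma 5.2, with $\eta\le a/2$ so small that $\sqrt{6L\eta}\le\frac14$. On $X$ we have
$$\tfrac12d^2-\eta\le e\le\tfrac12d^2,\qquad|\nabla e(x)-(x-P(x))|\le\tfrac14. \tag{5.5}$$
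For $\rho\in[1-a,1+a]$ let
$$\Omega_\rho=\{x\in X\mid e(x)\le\rho^2/2\},\qquad\tilde S_\rho=\{x\in X\mid e(x)=\rho^2/2\},\qquad S_\rho=\{d=\rho\}.$$
By (5.5),
$$\{d\le\rho\}\subset\Omega_\rho\subset\{d<\rho+2\eta\},\qquad\tilde S_\rho\subset\operatorname{int}Q, \tag{5.6}$$
and $e>\rho^2/2$ on the boundary of $X$. By (5.4), $|\nabla e|\ge\rho$ on $\tilde S_\rho$. So $\Omega_\rho$ is a compact domain with $\mathcal C^2$ boundary $\tilde S_\rho$ and outward normal $\nu=\nabla e/|\nabla e|$.

*Claim 1. A ball of radius $\rho$ rolls freely in $\Omega_\rho$.* Let $y\in\tilde S_\rho$ and $x\in y-\rho\nu(y)+\rho B$. Then $\rho\langle\nu(y),x-y\rangle+\frac12|x-y|^2\le0$, and in particular $\langle\nu(y),x-y\rangle\le0$. The convexity of $g$ and the bound $|\nabla e(y)|\ge\rho$ give
$$e(x)\le e(y)+|\nabla e(y)|\,\langle\nu(y),x-y\rangle+\tfrac12|x-y|^2\le\rho^2/2.$$
The ball therefore misses the boundary of $X$. Since it contains $y$, it lies in $X$, and hence in $\Omega_\rho$.

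By Lemma 2.3, the set $\tilde C=\{x\mid x+\rho B\subset\Omega_\rho\}$ is normally smooth and has reach at least $\rho\ge R$. This gives (a) for every choice of $\rho$.

*Claim 2. Assertion (b) holds if $2\eta\le\varepsilon$.* The inclusion $C\subset\tilde C$ follows from (5.6). If $x\in\tilde C\setminus C$, follow the normal ray of $C$ through $x$ for a further distance $\rho$. By (2.1) and (5.6), $d(x)+\rho<\rho+2\eta$.

By (5.5), $e$ increases along the normal rays of $C$ wherever $\rho\le d\le1+3a$. So $\Omega_\rho$ deformation retracts onto $C$ along these rays. Since $\Omega_\rho=\tilde C+\rho B$, and $P_{\tilde C}$ is single-valued and hence continuous there, $\Omega_\rho$ also deformation retracts onto $\tilde C$. Thus the inclusion $C\subset\tilde C$ is a homotopy equivalence.

*Claim 3. For $\eta$ small, $\rho$ can be chosen so that (c) holds.* Let $E=\{\delta>0\}$. The coarea formula, applied to $d$ and to $e$ on $E\cap Q$, gives
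$$\int_{1-a}^{1+a}\big[\mathcal H^{n-1}(S_\rho\cap E)+\mathcal H^{n-1}(\tilde S_\rho\cap E)\big]\,d\rho\le5\eta,$$
because $|\nabla d|=1$ and $|\nabla e|\le2$ on $Q$, while $\rho\ge\frac12$. Choose $\rho$ for which the integrand is at most $5\eta/2a$.

By (2.1) and (2.2), the two normal bundles are the images of $S_\rho$ and $\tilde S_\rho$ under
$$\Psi(y)=\Big(P(y),\frac{y-P(y)}\rho\Big),\qquad\tilde\Psi(y)=\big(y-\rho\nu(y),\nu(y)\big).$$
The Lipschitz constants of these mappings are bounded in terms of $L$ alone, since $\nabla u$ and $\nabla g$ are $3L$-Lipschitz and $|\nabla e|\ge\frac12$ on $\tilde S_\rho$.

Outside $E$ we have $g=u$ and $\nabla g=\nabla u$. Hence $S_\rho\setminus E=\tilde S_\rho\setminus E$, and $\Psi=\tilde\Psi$ on this set. It follows that
$$\operatorname{nor}C\,\triangle\,\operatorname{nor}\tilde C\subset\Psi(S_\rho\cap E)\cup\tilde\Psi(\tilde S_\rho\cap E).$$
The measure of the right side is at most $\eta$ times a constant depending only on $n$, $L$ and $a$. □

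Example 2.2 shows that $R=\infty$ cannot be allowed in Theorem 5.3, even when $C$ is convex.

## 6. Second-Order Consequences

Following [14], a set-valued mapping $T$ is *strictly proto-differentiable* at a point of its graph if the sets $[\operatorname{gph}T-(x,v)]/t$ converge as $t\searrow0$ and $(x,v)$ tends to that point within the graph. This holds wherever the graph is locally a $\mathcal C^1$ manifold.

A function $f$ is *strictly twice epi-differentiable* at $\bar x$ for $\bar v$ if the quotients
$$[f(x+t\,\cdot)-f(x)-t\langle v,\cdot\rangle]\big/\tfrac12t^2$$
epi-converge to a proper function as $t\searrow0$ and $(x,v,f(x))\to(\bar x,\bar v,f(\bar x))$ with $v\in\partial f(x)$.

By [14, Corollary 6.2], this is equivalent to strict proto-differentiability of $\partial f$ when $f$ is prox-regular and subdifferentially continuous. The latter condition means that $f(x)$ varies continuously along $\operatorname{gph}\partial f$. Both conditions hold for indicators of sets of positive reach, and for finite functions that become convex on adding a quadratic.

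Recall also the local Steiner formula [16]. If $C$ is compact with $\operatorname{reach}C\ge R$, there are signed measures $\Theta_0(C,\cdot),\dots,\Theta_{n-1}(C,\cdot)$, its *curvature measures*, such that
$$\operatorname{vol}\{p+\sigma\nu\mid(p,\nu)\in A\cap\operatorname{nor}C,\ 0<\sigma\le s\}=\sum_{k=0}^{n-1}s^{n-k}\,\Theta_k(C,A) \tag{6.1}$$
for all Borel sets $A\subset\mathbb R^n\times\mathbb R^n$ and $0<s<R$. Normalizing constants are absorbed here into the $\Theta_k$.

**Corollary 6.1.** *In Theorem 5.3, the set $\tilde C$ can be chosen so that the following also hold.*

(a) *On $\{0<d_{\tilde C}<R\}$, the mapping $P_{\tilde C}$ is $\mathcal C^1$ and the function $d_{\tilde C}$ is $\mathcal C^2$.*

(b) *The indicator of $\tilde C$ is strictly twice epi-differentiable at every $p\in\tilde C$ for every nonzero $v\in N_{\tilde C}(p)$.*

(c) *$P_{\tilde C}=P_C$ on $\{d_C<R\}$, except on a set of volume less than $\varepsilon$.*

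(d) *$|\Theta_k(C,A)-\Theta_k(\tilde C,A)|<\varepsilon$ for every $k$ and every Borel set $A$.*

**Proof.** The mapping $(p,\nu,\sigma)\mapsto p+\sigma\nu$ is a $\mathcal C^1$ bijection from $\operatorname{nor}\tilde C\times(0,R)$ onto $\{0<d_{\tilde C}<R\}$, and its inverse is locally Lipschitz. It is therefore a diffeomorphism. This gives (a), since $\nabla d_{\tilde C}(p+\sigma\nu)=\nu$.

The mapping $(p,\nu,\sigma)\mapsto(p,\sigma\nu)$ shows that $\operatorname{gph}N_{\tilde C}$ is a $\mathcal C^1$ manifold away from $v=0$. This gives (b).

Let $Y$ be the set of points $p+\sigma\nu$ with $(p,\nu)\in\operatorname{nor}C\,\triangle\,\operatorname{nor}\tilde C$ and $0<\sigma<R$. Its volume is at most $\mathcal H^{n-1}(\operatorname{nor}C\,\triangle\,\operatorname{nor}\tilde C)$ times a constant depending only on $n$ and $R$. By (2.1), the exceptional set in (c) lies in $Y$. Likewise, the polynomials (6.1) for $C$ and $\tilde C$ differ by at most $\operatorname{vol}Y$ on $(0,R)$, so their coefficients differ by at most a constant multiple of this. Applying Theorem 5.3 with a smaller $\varepsilon$ yields (c) and (d). □

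For domains with $\mathcal C^{1,1}$ boundary, the inner rolling radius can be preserved with no loss.

**Corollary 6.2.** *Suppose a ball of radius $\rho$ rolls freely in a compact domain $\Omega$ with $\mathcal C^{1,1}$ boundary. For every $\varepsilon>0$ there is a compact domain $\tilde\Omega\supset\Omega$ with $\mathcal C^2$ boundary, in which a ball of the same radius rolls freely, such that $\mathcal H^{n-1}(\operatorname{bdry}\Omega\,\triangle\,\operatorname{bdry}\tilde\Omega)<\varepsilon$.*

**Proof.** Write $\Omega=D+\rho B$ as in Lemma 2.3. If $x\notin\Omega$ and $p\in P_D(x)$, then $y=p+\rho(x-p)/|x-p|$ belongs to $P_\Omega(x)$, and $p=P_D(y)$. Since $\Omega$ has positive reach, it follows that $\operatorname{reach}D>\rho$.

Apply Theorem 5.3 to $D$ with $\rho<R<\operatorname{reach}D$, and put $\tilde\Omega=\tilde D+\rho B$. Its boundary is $\mathcal C^2$ by Corollary 6.1(a), and a ball of radius $\rho$ rolls freely in it. The two boundaries are the images of $\operatorname{nor}D$ and $\operatorname{nor}\tilde D$ under the linear mapping $(p,\nu)\mapsto p+\rho\nu$, which gives the estimate. □

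We finish with the local result for functions. No eikonal inequality has to be preserved here, so the simplest bumps suffice.

**Theorem 6.3.** *Let $f$ be prox-regular at $\bar x$ for $\bar v$ with constant $r$, and let $\tilde r>r$. There are an $f$-attentive localization $T$ of $\partial f$ and an open neighborhood $W$ of $(\bar x,\bar v)$ with the following property. For every $\varepsilon>0$ there are a finite function $\tilde f$ on $\mathbb R^n$ and a set $A\subset W$ with $\mathcal H^n(A)<\varepsilon$ such that:*

(a) *$\tilde f+\frac{\tilde r}2|\cdot|^2$ is convex.*

(b) *$W\cap\operatorname{gph}\partial\tilde f$ is an $n$-dimensional $\mathcal C^1$ manifold, and $\tilde f$ is strictly twice epi-differentiable at $x$ for $v$ whenever $(x,v)$ belongs to it.*

(c) *The graphs of $T$ and $\partial\tilde f$ contain the same pairs $(x,v)\in W\setminus A$, and $\tilde f(x)=f(x)$ for all these pairs.*

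**Proof.** Normalize to $\bar x=\bar v=0$ and $f(0)=0$. Add to $f$ the indicator of $\frac12\varepsilon_0B$, and shrink the localization $T$ so that it is unaffected. Then (1.3) holds for all $x'\ne x$.

Let $\lambda=1/\tilde r$. By [14, Theorem 4.4], $P=(I+\lambda T)^{-1}$ is defined and single-valued on some closed ball $X$ around $0$. For $p\in\operatorname{dom}f$ put
$$\ell_p(z)=\langle p,z\rangle-\tfrac12|p|^2-\lambda f(p).$$
Inequality (1.3), at the pair $(P(z),(z-P(z))/\lambda)$, gives (2.3) with $1/L=1-\lambda r$.

Take $u$ from Lemma 2.4. Take $\delta$ and $g$ from Theorem 4.3, with $Q=X$ and the bumps $(\ell-u)_+$. Since $g\ge u$ grows superlinearly, its conjugate $g^*$ is finite. Define
$$\tilde f=\lambda^{-1}\big(g^*-\tfrac12|\cdot|^2\big),\qquad W=\{(x,v)\mid x+\lambda v\in\operatorname{int}X\}.$$
Then (a) holds, and $v\in\partial\tilde f(x)$ if and only if $x=\nabla g(x+\lambda v)$. Within $W$, the graphs of $T$ and $\partial\tilde f$ are therefore the images of $\operatorname{int}X$ under
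$$z\mapsto\Big(\nabla u(z),\frac{z-\nabla u(z)}\lambda\Big),\qquad z\mapsto\Big(\nabla g(z),\frac{z-\nabla g(z)}\lambda\Big).$$
The second mapping is a $\mathcal C^1$ embedding, which gives (b).

Let $A$ be the union of the two images of $\{\delta>0\}\cap\operatorname{int}X$. The Lipschitz constants of both mappings are bounded independently of $\eta$, so $\mathcal H^n(A)<\varepsilon$ when $\eta$ is small. Where $\delta(z)=0$ the two mappings agree, and for $x=P(z)$ we have
$$g^*(x)=\langle z,x\rangle-u(z)=\tfrac12|x|^2+\lambda f(x).$$
This proves (c). □

**Remark 6.4.** *In Theorem 6.3, $\tilde f$ cannot always be taken convex when $f$ is convex.* Let $f=|\cdot|$ on $\mathbb R$ and $(\bar x,\bar v)=(0,1)$. For small $\varepsilon$, assertion (c) applies to some pair $(x_1,1)$ with $x_1>0$ and to some pair $(0,v_0)$ with $v_0<1$. A convex $\tilde f$ would then satisfy $\tilde f(x)=x$ on $[0,x_1]$ and $\partial\tilde f(0)\supset[v_0,1]$. Its subgradient graph would have a corner at $(0,1)$, contrary to (b).
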